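# Shortest Dubins Paths on a Sphere Have a Closed Form Exactly for Turning Radii up to cos(π/10)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest paths of a Dubins vehicle on the unit sphere have been constructed analytically for turning radii $r\le\sqrt3/2$. This article determines how far such constructions can go. Let $D$ be the largest odd integer smaller than $\pi/(2\arccos r)$. For every final configuration, the sines and cosines of the arc angles of a shortest path are obtained from square roots and one root of a polynomial of degree at most $D$. This degree is optimal. Square roots suffice for all final configurations if and only if $r\le\sqrt3/2$, and radicals suffice if and only if $r\le\cos(\pi/10)\approx0.951$. For larger $r$, there is an open set of final configurations on which even the optimal length has no formula built from radicals, exponentials, logarithms, integrals, and equations of degree less than $D$. The fraction of final configurations near which no closed form exists tends to one as $r\to1$. As an explicit instance, reversing the heading in place with curvature bound $1/4$ leads to a quintic with Galois group $S_5$.

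## I. Introduction

The Dubins model owes much of its use in motion planning to the fact that its shortest paths can be written down. In the plane, a shortest path is of type $CSC$ or $CCC$, or is a degenerate path of these [1], and each candidate is computed with square roots and arctangents. Here $C$ is a tight left turn $L$ or right turn $R$, and $S$ is a line segment. On a sphere, $S$ is replaced by a great circular arc $G$, and the list of candidates depends on the turning radius $r$. We ask for which $r$ the solution can still be written down.

### A. Planning on a sphere

The candidates were determined for $r=1/\sqrt2$ by Monroy-Pérez [2], and for normal extremals with $r\le1/2$ by Darbha et al. [3]. Kumar, Darbha, Manyam, and Casbeer [4] obtained a list with at most five segments for $r\le\sqrt3/2$. They derived closed-form expressions for its members in [5], and a further analytic solver is given in [6]. The closing remark of [4] proposes extending the analytic construction to paths with more segments when $r>\sqrt3/2$.

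After a rescaling of time, the model is the control system on $SO(3)$ studied by Agrachev and Gamkrelidze [7] and by Boscain and Chitour [8], who estimated the number of switchings. Aiello et al. [9] excluded long products of rotations about two axes by algebraic substitutions. These works do not ask whether the boundary conditions can be solved in closed form.

### B. Impossibility of closed forms

Bajaj [10] used Galois theory to show that certain geometric optimization problems cannot be solved by radicals. A result of this kind holds for shortest paths through weighted regions [11], and Wang and Lim [12] recently ruled out a closed form for Stiefel geodesics. The class of formulas used below, which admits integrals and equations of bounded degree, comes from the theory of Liouville as developed by Khovanskii [13].

### C. Contributions

Write $r=\cos\alpha$ with $0<\alpha<\pi/2$, and let $D$ be the odd integer with
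$$D<\frac{\pi}{2\alpha}\le D+2. \tag{1}$$
The contributions of this article are as follows.

- We show that $D$ is exactly the degree of the equations needed to solve the problem, in the sense of Table I (Theorem 10). The end of the range treated in [4] is the precise limit of ruler-and-compass constructions.
- We show that, as $r\to1$, closed forms are confined to a fraction $O(1-r)$ of the final configurations (Theorem 11).
- We give an instance with rational data whose solution cannot be expressed by radicals (Proposition 12).

**TABLE I.** Operations needed to solve the problem for all final configurations

| Range of $r$ | $D$ | Sufficient | Not sufficient |
|---|---|---|---|
| $(0,\ \sqrt3/2]$ | $1$ | square roots | – |
| $(\sqrt3/2,\ \cos\frac{\pi}{10}]$ | $3$ | square roots and one cubic | square roots |
| $(\cos\frac{\pi}{2D},\ \cos\frac{\pi}{2D+4}]$ | $\ge5$ | square roots and one equation of degree at most $D$ | radicals, exp, log, integrals, and all equations of degree $<D$ |

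In the third column, arctangents and comparisons are also used to recover the angles and select the shortest candidate.

*Paper organization:* Section II states the problem and defines closed forms. Section III reduces paths made of turns to one polynomial equation, and Section IV determines which of these equations arise from optimal paths. Section V studies their solvability and proves the main theorems. Section VI treats the explicit instance, and Section VII concludes.

## II. Problem Formulation and Notion of a Closed Form

A configuration is a matrix $\mathbf R=[\mathbf X\ \mathbf T\ \mathbf N]\in SO(3)$, which evolves with arc length according to
$$\mathbf X'=\mathbf T,\qquad \mathbf T'=-\mathbf X+u\mathbf N,\qquad \mathbf N'=-u\mathbf T,\qquad |u|\le U_{max}=\tan\alpha .$$
Let $\ell(\mathbf R_f)$ be the least length of a path from $I$ to $\mathbf R_f$.

Put $\sigma=\sin\alpha$. A turn $L_\phi$ or $R_\phi$ has length $r\phi$. It multiplies $\mathbf R$ on the right by the rotation through $\phi$ about
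$$\mathbf a_L=(\sigma,0,r)^T\qquad\text{or}\qquad \mathbf a_R=(-\sigma,0,r)^T,$$
respectively. A segment $G_\gamma$ multiplies $\mathbf R$ by the rotation through $\gamma$ about $e_3$.

An *alternating path with $m$ switchings* is a path
$$C_\phi\,\underbrace{C_{\pi+\psi}\cdots C_{\pi+\psi}}_{m-1}\,C_{\phi'} \tag{2}$$
whose letters alternate between $L$ and $R$. Throughout, "$CGC$ path" includes its degenerate paths. We use two published results.

**Fact 1** ([4, Secs. IV and V]; [8, Props. 1 and 5–7]). *For every $r\in(0,1)$ and every $\mathbf R_f$, a shortest path exists. Every shortest path is a $CGC$ path or an alternating path with $0\le\psi<\pi$ and $0<\phi,\phi'<2\pi$.*

**Fact 2** ([4, Table I]). *For $r\le1/\sqrt2$, a shortest path has at most four segments.*

To define closed forms, let $\mathcal O\subset SO(3)$ be open and connected, and consider quotients of complex-valued real-analytic functions on $\mathcal O$. Let $\partial_jf(\mathbf R_f)$, $j=1,2,3$, be the derivative of $f$ as $\mathbf R_f$ is multiplied on the left by rotations about $e_j$. Let $K$ be the field generated by $\mathbb C$ and the entries of $\mathbf R_f$. Thus arbitrary constants depending on $r$ are allowed.

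**Definition.** A function has a *formula of degree $k$* on $\mathcal O$ if it belongs to the last field of a chain $K=F_0\subset\dots\subset F_N$, where $F_{i+1}=F_i(y)$ and each step is of one of the following kinds:

- (A) $y$ is algebraic over $F_i$ of degree at most $k$;
- (B) $\partial_jy\in F_i$ for all $j$;
- (C) $\partial_jy/y\in F_i$ for all $j$.

A *closed form* is a formula of degree $1$. A *square-root formula* uses only steps (A) with $k=2$.

Every $F_i$ is closed under the $\partial_j$. Steps (B) and (C) provide integrals, logarithms, exponentials, and radicals of every order, and hence trigonometric functions and their inverses.

*Remark 1.* The negative results below hold on every open subset of a given open set. They therefore also apply to formulas with finitely many case distinctions, such as minima or absolute values.

## III. Characterization of Alternating Paths

During a turn, the vector $\mathbf R\mathbf a_L$ or $\mathbf R\mathbf a_R$ corresponding to its letter is constant. We call it the *axis* of the turn. The axes $\mathbf c_0,\dots,\mathbf c_m$ of the path (2) satisfy
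$$\angle(\mathbf c_{i-1},\mathbf c_i)=2\alpha,\qquad \mathbf c_0=\mathbf a,\qquad \mathbf c_m=\mathbf R_f\mathbf a',$$
where $\mathbf a,\mathbf a'\in\{\mathbf a_L,\mathbf a_R\}$ correspond to the first and last letters. The vector $\mathbf N$ stays at angle $\alpha$ from the axis during a turn and is constant on a $G$ segment. Hence
$$\text{a path with } j \text{ turns has }\ \angle(e_3,\mathbf R_fe_3)\le2j\alpha. \tag{3}$$

Let $P_m$ be the Chebyshev polynomial of degree $m-1$ defined by $P_m(\cos\theta)=\sin m\theta/\sin\theta$. For $|\psi|\le\pi$, put
$$x=\cos\theta=r\cos\frac\psi2,\qquad \theta\in\left[\alpha,\frac\pi2\right],\qquad \lambda=\frac{r\sin(\psi/2)}{\sin\theta}.$$
Since $\lambda^2+\sigma^2/\sin^2\theta=1$, we may define $d_m\in[-\pi,\pi]$, $\chi_m$, and $\beta_m$ by
$$\sin\frac{d_m}2=\sigma P_m(x),\qquad \cos\frac{d_m}2\,e^{i\chi_m}=\cos m\theta+i\lambda\sin m\theta,\qquad \beta_m=\chi_m-\frac\psi2. \tag{4}$$
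When $\psi\ge0$ and $m\theta\le\pi$, we take $\chi_m\in[0,\pi]$.

Let $E(\cdot)$ and $Z(\cdot)$ denote rotations about $e_2$ and $e_3$, and let $H=Z(\pi)$. Conjugation by $H$ exchanges $L$ and $R$, so it suffices to treat paths that begin with $L$.

**Lemma 1.** *If the path (2) begins with $L$, it ends at*
$$\mathbf R_f=E(\alpha)\,Z(\phi-\pi+\beta_m)\,E(d_m)\,Z(\phi'-\pi+\beta_m)\,E(\alpha)\,H^{m+1}. \tag{5}$$
*Moreover, $\angle(\mathbf c_0,\mathbf c_m)=|d_m|$, and some unit vector $\boldsymbol\nu$ satisfies $\boldsymbol\nu\cdot\mathbf c_i=\lambda$ for all $i$.*

*Proof.* Put $S(\phi)=E(\alpha)Z(\phi-\pi)E(\alpha)$. Since $HE(\alpha)H=E(-\alpha)$, the matrices of $L_\phi$ and $R_\phi$ are $S(\phi)H$ and $HS(\phi)$. With $M=Z(\psi/2)E(2\alpha)Z(\psi/2)$, multiplication gives
$$\mathbf R_f=Q\,M^m\,Z(\phi'-\pi-\psi/2)\,E(\alpha)\,H^{m+1},\qquad Q=E(\alpha)Z(\phi-\pi-\psi/2),$$
and $\mathbf c_i=QM^ie_3$.

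In unit quaternions, $Z(\chi)E(d)Z(\chi)=\cos(d/2)e^{\mathbf k\chi}+\mathbf j\sin(d/2)$. Hence
$$M=\cos\theta+\sin\theta\,\mathbf w,\qquad \mathbf w=\frac{\sigma}{\sin\theta}\,\mathbf j+\lambda\,\mathbf k .$$
Therefore $M^m=\cos m\theta+\sin m\theta\,\mathbf w=Z(\chi_m)E(d_m)Z(\chi_m)$. This proves (5) and the formula for the angle. Finally, $M$ fixes the unit vector $\mathbf w$, so we may take $\boldsymbol\nu=Q\mathbf w$. ∎

It follows that the middle angle satisfies
$$\sigma P_m(x)=t,\qquad t^2=\tfrac12\left(1-\mathbf a\cdot\mathbf R_f\mathbf a'\right). \tag{6}$$
The elimination of the two end angles by means of their axes follows [5].

For odd $m$, the polynomial $P_m$ is even. Put
$$n(m)=\begin{cases}m-1,&m\text{ even},\\ (m-1)/2,&m\text{ odd}.\end{cases}$$
Let $Q_m=P_m$ for even $m$, and define $Q_m$ by $Q_m(x^2)=P_m(x)$ for odd $m$. In both cases $\deg Q_m=n(m)$.

**Lemma 2.** *If $0\le\psi\le\pi$ and $m\theta\le\pi$, then $2\chi_m\ge m\psi$.*

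*Proof.* This is clear for $\psi=0$. Otherwise $0<\lambda<1$. Put $h(v)=\arg(\cos v+i\lambda\sin v)$, so that $\chi_m=h(m\theta)$ and $\psi/2=h(\theta)$.

On $[0,\pi/2]$, the function $h$ is convex, $h(0)=0$, and $h(v)\le v$. On $[\pi/2,\pi]$, we have $h(v)\ge v$. If $m\theta\le\pi/2$, convexity gives $h(m\theta)\ge mh(\theta)$. Otherwise $h(m\theta)\ge m\theta\ge mh(\theta)$. ∎

## IV. Number of Segments in an Optimal Path

An unsolvable equation is an obstruction only if its path is actually needed. We claim that

- paths with more than $D+2$ switchings are never needed (Lemma 3);
- paths with exactly $D+1$ switchings are optimal on an open set when $D\ge3$ (Lemma 5).

**Lemma 3.** *Every $\mathbf R_f$ is reached by a shortest path that is a $CGC$ path or an alternating path with at most $D+2$ switchings.*

*Proof.* By Fact 2, we may assume $\alpha<\pi/4$. Take a shortest path with the fewest segments, and suppose that it is alternating with $m\ge D+3\ge4$ switchings. By (1), $(m-1)\theta\ge\pi/2$.

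*Case 1: $\theta>\pi/4$.* Then $0<\psi<\pi$ and $\chi_2\in(\pi/2,\pi)$. We use the reflection of the middle angle that appears in [4] and [9]. Replacing $\psi$ by $-\psi$ preserves $d_2$ and negates $\beta_2$. By (5), the subpath $C_{\pi+\psi}C_{\pi+\psi}C_{\pi+\psi}$ therefore has the same endpoint as
$$C_\eta C_{\pi-\psi}C_\eta,\qquad \eta=2\chi_2-\pi\in(0,\pi).$$
The latter path is shorter, which is a contradiction.

*Case 2: $\theta\le\pi/4$.* Put $j=\min(m,\lfloor\pi/\theta\rfloor)$. Then
$$j\ge4,\qquad j\theta\le\pi,\qquad (j-1)\theta\ge\pi/2 .$$
These inequalities give $\sin(j-2)\theta\ge\sin j\theta\ge0$. Hence there is $\tilde\theta\in[\theta,\pi/(j-2)]$ with
$$P_{j-2}(\cos\tilde\theta)=P_j(\cos\theta).$$
Let $\tilde\psi\in[\psi,\pi]$ correspond to $\tilde\theta$. Let $\tilde\chi$ and $\tilde\beta$ be given by (4) for $j-2$ switchings and parameter $\tilde\psi$. The angle $d$ is the same for both sets of parameters.

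Since $\cos j\theta<0$, we have $\cos(d/2)>0$ and $\chi_j\in(\pi/2,\pi]$. The imaginary parts in (4) give
$$\cos\frac d2\,\sin\tilde\chi=rP_j(x)\sin\frac{\tilde\psi}2\ \ge\ rP_j(x)\sin\frac\psi2=\cos\frac d2\,\sin\chi_j .$$
Thus $\tilde\chi\le\chi_j$, and so $\eta:=\beta_j-\tilde\beta\ge0$.

By (5), the first $j+1$ segments of the path can be replaced by an alternating path with $j-2$ switchings, middle angle $\pi+\tilde\psi$, and both end angles increased by $\eta$. The change in length, divided by $r$, is
$$2\eta+(j-3)(\pi+\tilde\psi)-(j-1)(\pi+\psi)=(2\chi_j-2\pi-j\psi)-\big(2\tilde\chi-(j-2)\tilde\psi\big).$$
This is at most zero by Lemma 2. The new path is no longer and has fewer segments, which is a contradiction. ∎

Next consider the *U-turn* $\mathbf R_U=\operatorname{diag}(1,-1,-1)$, in which the vehicle returns to its initial location with the opposite heading.

**Lemma 4.** *Let $D\ge3$, $\pi/(2\alpha)\ne D+2$, and $m=D+1$.*

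1. *No $CGC$ path reaches $\mathbf R_U$. Neither does an alternating path with $j\le D+2$ switchings and $j\neq m$.*
2. *Every shortest path to $\mathbf R_U$ has $m$ switchings and satisfies $P_m(x)=\pm1/U_{max}$.*

*Proof.* Since $4\alpha<\pi$, (3) excludes $CGC$ paths. Note that $\mathbf R_U\mathbf a_L=-\mathbf a_R$ and $\mathbf R_U\mathbf a_R=-\mathbf a_L$.

For odd $j$, reaching $\mathbf R_U$ requires $|d_j|=\pi$. By (4), this forces $\lambda=0$ and $\cos j\alpha=0$. Since $j\alpha<\pi/2+2\alpha<\pi$, we obtain $j=\pi/(2\alpha)\in(D,D+2)$, which is impossible for odd $j$.

For even $j$, it requires $|d_j|=\pi-2\alpha$. If $j\le D-1$, then $|d_j|\le2j\alpha<\pi-2\alpha$. This proves part 1.

By (1), $|m\alpha-\pi/2|\le\alpha$. Thus $\sigma P_m(\cos\theta)$ is at least $r$ at $\theta=\alpha$, and it vanishes at $\theta=\pi/m$. Choose an intermediate $\theta$ at which it equals $r$, so that $d_m=\pi-2\alpha$. With $\phi=\phi'=\pi-\beta_m$, (5) gives $\mathbf R_f=E(\pi)H=\mathbf R_U$. The length of this path is
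$$r\big[(m+1)\pi-(2\chi_m-m\psi)\big], \tag{7}$$
which is at most $r(m+1)\pi$ by Lemma 2.

A path from Fact 1 with at least $m+2$ switchings is longer than $r(m+1)\pi$. Part 2 now follows from part 1 and (6). ∎

**Lemma 5.** *If $D\ge3$, there is a nonempty open set of final configurations, each of which is reached by a shortest path that is alternating with exactly $D+1$ switchings.*

*Proof.* Put $m=D+1$. If $\pi/(2\alpha)\ne D+2$, the endpoints of the paths excluded in Lemma 4(1) form a compact set that misses $\mathbf R_U$. By Lemma 3, a neighborhood of $\mathbf R_U$ has the required property.

Now let $\pi/(2\alpha)=D+2$, so that $2m\alpha<\pi$. Let $\mathbf R_0$ be the endpoint of (2) with $\psi=0$ and $\phi=\phi'=\pi/4$. Its axes $\mathbf c_0,\dots,\mathbf c_m$ are equally spaced on a minimizing arc of length $2m\alpha$. Hence $\angle(e_3,\mathbf R_0e_3)\ge2(m-1)\alpha>4\alpha$, and no $CGC$ path reaches $\mathbf R_0$.

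Suppose an alternating path with $j<m$ switchings reaches $\mathbf R_0$. Prepend $\mathbf c_0$ to its list of axes if its first letter differs from that of the original path. Likewise, append $\mathbf c_m$ if its last letter differs. The result is a chain from $\mathbf c_0$ to $\mathbf c_m$ with at most $m+1$ steps of length $2\alpha$.

The number of steps has the parity of $m$, so it is at most $m$. The chain must therefore be $\mathbf c_0,\dots,\mathbf c_m$. At least one axis was added, so $\mathbf c_1\in\{\mathbf a_L,\mathbf a_R\}$ or $\mathbf c_{m-1}\in\{\mathbf R_0\mathbf a_L,\mathbf R_0\mathbf a_R\}$. Both are false because $\phi=\phi'=\pi/4$.

By compactness, $CGC$ paths and paths with fewer than $m$ switchings also miss a neighborhood of $\mathbf R_0$. For $(\phi,\psi,\phi')$ near $(\pi/4,0,\pi/4)$, the path (2) ends in this neighborhood and is shorter than $rm\pi$. This excludes more than $m$ switchings. Finally, $d_m$ is a nonconstant function of $\psi$, so the Euler decomposition (5) shows that these endpoints contain an open set. ∎

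*Remark 2.* Lemma 3 shows that the $CCCCC$ path, whose status is left open in [4], is not needed for $r\le\sqrt3/2$. Theorem 1 in the arXiv version of [8] states an upper bound of about $\pi/(4\alpha)$ switchings. For small $\alpha$, that bound is incompatible with (3) applied to the U-turn, and it is not used here.

## V. Solvability of the Equation for the Middle Angle

We first construct the candidates. We then show that the optimal length determines the root of (6), so that no different treatment of the problem can avoid this equation.

### A. Construction of the candidates

**Proposition 6.** *For every $\mathbf R_f$, a shortest path is found among finitely many candidates. The sines and cosines of the arc angles of each candidate are obtained from $r$ and the entries of $\mathbf R_f$ by arithmetic operations, square roots, and one root of a polynomial of degree at most $D$.*

*Proof.* Consider the types in Lemma 3. For a $CGC$ path with middle segment $G_\gamma$, we have $\mathbf a\cdot\mathbf R_f\mathbf a'=r^2\pm\sigma^2\cos\gamma$, which is linear in $\cos\gamma$.

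For $2\le m\le D+2$, (6) is an equation of degree $n(m)\le D$ in $x$ or $x^2$. Then $\cos\psi=2x^2/r^2-1$. In each case the product $W$ of the middle segments is determined, up to finitely many choices.

If $W\mathbf a'\ne\pm\mathbf a$, then $\phi$ is the angle of the rotation about $\mathbf a$ that takes $W\mathbf a'$ to $\mathbf R_f\mathbf a'$. Its sine and cosine are rational in these vectors, and $\phi'$ is read from the remaining matrix. If $W\mathbf a'=\pm\mathbf a$, the endpoint depends only on $\phi\pm\phi'$. One end angle can then be made zero without increasing the length, and the other is read from $\mathbf R_f$. ∎

### B. The Galois group

**Lemma 7.** *For $m\ge3$ and an indeterminate $t$, the Galois group of $\sigma Q_m(X)-t$ over $\mathbb C(t)$ is $S_{n(m)}$.*

*Proof.* The polynomial $P_m$ has $m-1$ simple zeros in $(-1,1)$, so its critical points are simple and lie in that interval. At a critical point $x=\cos\theta$, we have $m\cos m\theta=xP_m(x)$. Together with $\sin m\theta=P_m(x)\sin\theta$, this gives
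$$P_m(x)^2=\frac{m^2}{m^2-(m^2-1)x^2}.$$
Hence the critical value is nonzero and determines $x^2$.

For even $m$, the polynomial $P_m$ is odd, so its critical values are distinct. For odd $m$, the critical points of $Q_m$ are simple and are the squares of the positive critical points of $P_m$. Its critical values are again distinct.

The monodromy group is therefore transitive and generated by transpositions, so it is the full symmetric group. This is Hilbert's classical argument [14, Sec. 4.4]. ∎

### C. Recovering the root from the length

**Lemma 8.** *Let $\mathcal S$ be a finite set of integers that are at least $3$. Suppose every point of a nonempty open set $\mathcal O$ is reached by a shortest path that is alternating with a number of switchings in $\mathcal S$. Then there are $m\in\mathcal S$, a first letter, and a nonempty connected open set $\mathcal O'\subset\mathcal O$ on which $(\phi,\psi,\phi')$ are analytic coordinates, $0<\psi<\pi$, and*
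$$\ell=r\big[\phi+\phi'+(m-1)(\pi+\psi)\big],\qquad \sum_{j=1}^3(\partial_j\ell)^2=\frac{r^2(1-x^2)}{r^2-x^2}. \tag{8}$$

*Proof.* For each $m\in\mathcal S$ and each first letter, consider the endpoint map on the box $[0,2\pi]\times[0,\pi]\times[0,2\pi]$. The images of the boundaries and of the critical sets form a compact set, which has measure zero by Sard's theorem.

Over a small ball in $\mathcal O$ that avoids this set, the preimages form finitely many analytic branches. There, $\ell$ is the minimum of their lengths. Distinct analytic functions differ on a dense open set, so $\ell$ equals the length of one branch on a smaller open set $\mathcal O'$.

On this branch, a variation of the parameters rotates $\mathbf R_f$ with angular velocity
$$\boldsymbol\omega=\mathbf c_0\,d\phi+(\mathbf c_1+\dots+\mathbf c_{m-1})\,d\psi+\mathbf c_m\,d\phi' .$$
By Lemma 1, $d\ell=(r/\lambda)\,\boldsymbol\nu\cdot\boldsymbol\omega$. Every $\boldsymbol\omega$ occurs, so $(\partial_1\ell,\partial_2\ell,\partial_3\ell)=(r/\lambda)\boldsymbol\nu$. Since $\lambda^2=(r^2-x^2)/(1-x^2)$, (8) follows. ∎

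The second quantity in (8) is the conserved quantity $J$ of the phase portrait in [4].

**Lemma 9.** *In the situation of Lemma 8, put $n=n(m)$.*

1. *If $n\ge3$ is odd, the functions $\partial_j\ell$ do not all have square-root formulas on $\mathcal O'$.*
2. *If $n\ge5$, then $\ell$ has no formula of degree $n-1$ on $\mathcal O'$.*

*Proof.* Let $t=\sigma P_m(x)$ and $f(X)=\sigma Q_m(X)-t$. By (6), $t^2\in K$.

*Step 1: the Galois group of $f$ over $K(t)$ contains $A_n$.* Let $\xi$ and $\zeta$ be the arguments of the two factors $Z$ in (5). Then $(\xi,d_m,\zeta)$ are local coordinates, so $t$, $e^{i\xi}$, and $e^{i\zeta}$ are algebraically independent. By (5),
$$K(t)\subset\mathbb C\big(t,\sqrt{1-t^2}\big)\big(e^{i\xi},e^{i\zeta}\big).$$
The larger field arises from $\mathbb C(t)$ by a quadratic extension followed by a purely transcendental one. By Lemma 7, the group of $f$ over it contains $A_n$. The same is then true over its subfield $K(t)$. In particular, $f$ is irreducible over $K(t)$.

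*Step 2: every field $F$ containing $K(t)$ and the $\partial_j\ell$ contains a root of $f$.* Since $r\ne1$, (8) gives $x^2\in F$. For odd $m$, this is a root of $f$. For even $m$, the quotient $P_m(x)/x$ is a polynomial in $x^2$, so $t=\sigma P_m(x)$ gives $x\in F$.

An element of odd degree $n\ge3$ cannot lie in a tower of quadratic extensions. This proves part 1.

*Step 3.* Suppose $n\ge5$ and $\ell$ has a formula of degree $n-1$. Adjoin $t$ to every field of its chain. We show that the group of $f$ contains $A_n$ over each field in turn. Consider a step from $F$ to $F(y)$.

- If $y$ is transcendental over $F$, the group does not change.
- In a step (A), the group is replaced by a subgroup of index less than $n$. The simple group $A_n$ has no proper subgroup of index less than $n$, so it survives.
- In a step (B) with $y$ algebraic of degree $q$, we have $\partial_j\operatorname{Tr}(y)=q\,\partial_jy$. Thus $qy-\operatorname{Tr}(y)$ is constant, and $y\in F$.
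- In a step (C) with $y$ algebraic of degree $q$, the same computation with logarithmic derivatives shows that $y^q/\operatorname{Norm}(y)$ is constant. Thus $y^q\in F$, and the extension is cyclic. The perfect group $A_n$ survives.

Hence $f$ is irreducible over the last field. That field contains $\ell$, and therefore the $\partial_j\ell$, which contradicts Step 2. ∎

Step 3 is the classical argument for unsolvability by quadratures; see [13].

### D. Main results

**Theorem 10.** *Let $0<r<1$, and let $D$ be given by (1).*

1. *For every final configuration, a shortest path is computed by arithmetic operations, square roots, equations of degree at most $D$, arctangents, and comparisons. In particular, square roots suffice for $r\le\sqrt3/2$, and radicals suffice for $r\le\cos(\pi/10)$.*
2. *If $r>\sqrt3/2$, there is a nonempty open set $\mathcal O\subset SO(3)$ with the following property. On no nonempty open subset of $\mathcal O$ do the sines and cosines of the arc angles of a shortest path all have square-root formulas.*
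3. *If $r>\cos(\pi/10)$, then $\ell$ has no formula of degree $D-1$, and hence no closed form, on any nonempty open subset of $\mathcal O$.*

*Proof.* By (1), $D=1$ exactly when $r\le\sqrt3/2$, and $D\le3$ exactly when $r\le\cos(\pi/10)$. Part 1 follows from Proposition 6 and Cardano's formula.

For the other parts, take $\mathcal O$ from Lemma 5. Apply Lemma 8 to any nonempty open subset of $\mathcal O$, with $\mathcal S=\{D+1\}$. Since $n(D+1)=D$, part 3 follows from Lemma 9(2).

For part 2, note that $\ell$ is a linear combination of the arc angles with constant coefficients, and that
$$\partial_j\phi=\cos\phi\,\partial_j\sin\phi-\sin\phi\,\partial_j\cos\phi .$$
Square-root formulas for the sines and cosines would therefore give square-root formulas for the $\partial_j\ell$. This contradicts Lemma 9(1). ∎

For vehicles that turn slowly, the obstruction is present for most final configurations.

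**Theorem 11.** *Let $k\ge4$ and $4(k+1)\alpha<\pi$. Then $\ell$ has no formula of degree $k$ on any nonempty open subset of*
$$\{\mathbf R_f:\ \angle(e_3,\mathbf R_fe_3)>4(k+1)\alpha\}.$$
*The complement of this set has normalized Haar measure $\sin^2\big(2(k+1)\alpha\big)$. In particular, for $r>\cos(\pi/20)$, closed forms can exist only within a set of measure $\sin^2(10\alpha)=O(1-r)$.*

*Proof.* By (3) and Lemma 3, every point of this set is reached by a shortest alternating path with $2k+2\le m\le D+2$. For all such $m$, we have $n(m)\ge k+1\ge5$, so Lemmas 8 and 9 apply. The formula for the measure holds because $\mathbf R_fe_3$ is uniformly distributed on the sphere. ∎

*Remark 3.* Solvability is not monotone in the number of segments. Since $n(m)\le4$ exactly for $m\le5$ and $m\in\{7,9\}$, alternating paths can be constructed by radicals precisely when they have at most six, or exactly eight or ten, segments.

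## VI. An Explicit Instance

Theorem 10 concerns formulas valid on an open set. We now show that a single instance with rational data can already be unsolvable by radicals.

**Proposition 12.** *Let $U_{max}=1/4$, so that $r=4/\sqrt{17}$, and let $\mathbf R_f=\mathbf R_U$. There are exactly two shortest paths, of types $LRLRLRL$ and $RLRLRLR$. Neither the cosine of their middle angle nor $\cos(\ell/r)$ is expressible by radicals over $\mathbb Q$.*

*Proof.* Here $\pi/(2\alpha)\approx6.41$, so $D=5$. By Lemma 4, every shortest path has six switchings, and $y=2x\ge0$ satisfies
$$y(y^2-1)(y^2-3)=\pm4 .$$
The left side has absolute value at most $3$ on $[-\sqrt3,\sqrt3]$ and is strictly increasing outside this interval. Hence the sign is positive, and $y$ is the only real root of
$$p(Y)=Y^5-4Y^3+3Y-4 .$$
This root is simple. Since $0<d_6<\pi$, (5) determines the end angles for each first letter. There are thus two shortest paths, and their length is given by (7).

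*The Galois group.* Modulo $3$, the factorization of $p$ into irreducibles is
$$p\equiv(Y^2+Y+2)(Y^3+2Y^2+Y+1).$$
If $p$ were reducible over $\mathbb Q$, it would have a monic integer factor $g\equiv Y^2+Y+2 \pmod 3$. This factor has no real root, so it is positive. From $p(0)=-4$ and $p(2)=2$ we get $g(0)=g(2)=2$. Then $g(-1)=5$, which does not divide $p(-1)=-4$.

Thus $p$ is irreducible. By Dedekind's theorem, its group contains an element of cycle type $(2,3)$, and hence a transposition. The group is therefore $S_5$. Since $\cos\psi=17y^2/32-1$, the claim about the middle angle follows.

*The length.* Put $A=2\chi_6-6\psi$, so that $\cos(\ell/r)=-\cos A$. With $q=r\sin(\psi/2)$ and $w=e^{i\psi/2}$, we have
$$e^{iA}=e^{2i\chi_6}w^{-12},\qquad e^{i\chi_6}=\sqrt{17}\,(\cos6\theta+4iq),\qquad w=\frac{x+iq}{r}.$$
Since $q^2=r^2-x^2$, it follows that $\cos A\in\mathbb Q(y)$. This field has prime degree, so it remains to show that $\cos A$ is irrational.

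The number $2\cos\chi_6=\sqrt{17}\,(y^6-6y^4+9y^2-2)$ is an algebraic integer, so $e^{i\chi_6}$ is an algebraic unit. Also,
$$w+w^{-1}=\frac{\sqrt{17}}4\,y .$$
We have $p\equiv Y(Y+1)^4 \pmod 2$, and the product of the roots of $p$ is $4$. Hence, in $\overline{\mathbb Q}_2$, one root has valuation $2$ and the other four are units.

Under an embedding that sends $y$ to the first root, $w$ is a unit and $2\cos A$ is integral. Under an embedding that sends $y$ to another root, $w$ is not a unit and $2\cos A$ is not integral. Therefore $\cos A$ is irrational. ∎

Numerically, $y\approx1.93670$. The five middle arcs have angle $3.263$, the two end arcs have angle $1.870$, and $\ell\approx19.46$.

## VII. Conclusion

The algebraic difficulty of the spherical Dubins problem is governed by the largest odd integer $D$ below $\pi/(2\arccos r)$. Square roots solve the problem exactly in the range $r\le\sqrt3/2$ treated in [4]. The analytic construction extends, with one cubic, up to $r=\cos(\pi/10)$. Beyond that radius, seven-segment or longer paths become necessary, and no closed form gives even the optimal length on all of $SO(3)$.

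*Remark 4.* These results concern exact formulas in the class defined in Section II. They do not exclude expressions involving other special functions. They are also no obstacle to numerical solution, since (6) is a single polynomial equation in one real unknown.

## References

[1] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *Amer. J. Math.*, vol. 79, 1957.

[2] F. Monroy-Pérez, "Non-Euclidean Dubins' problem," *J. Dyn. Control Syst.*, vol. 4, 1998.

[3] S. Darbha, A. Pavan, K. R. Rajagopal, S. Rathinam, D. W. Casbeer, and S. G. Manyam, "Optimal geodesic curvature constrained Dubins' paths on a sphere," arXiv:2203.16426.

[4] D. P. Kumar, S. Darbha, S. G. Manyam, and D. W. Casbeer, "A new approach to motion planning in 3D for a Dubins vehicle: Special case on a sphere," arXiv:2504.01215.

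[5] D. P. Kumar, S. Darbha, S. G. Manyam, and D. Casbeer, "Generation of paths for motion planning for a Dubins vehicle on sphere," arXiv:2504.11832.

[6] L. Li, Q. Feng, Y. Liang, and K. Li, "An analytic solution to the optimal spherical Dubins path problem with geodesic curvature constraints," arXiv:2601.01174.

[7] A. A. Agrachev and R. V. Gamkrelidze, "Symplectic geometry for optimal control," in *Nonlinear Controllability and Optimal Control*. Dekker, 1990.

[8] U. Boscain and Y. Chitour, "Time optimal synthesis for left-invariant control systems on SO(3)," arXiv:math/0502483.

[9] C. D. Aiello, M. Allegra, B. Hemmerling, X. Wang, and P. Cappellaro, "Algebraic synthesis of time-optimal unitaries in SU(2) with alternating controls," arXiv:1410.4975.

[10] C. Bajaj, "The algebraic degree of geometric optimization problems," *Discrete Comput. Geom.*, vol. 3, 1988.

[11] J.-L. De Carufel, C. Grimm, A. Maheshwari, M. Owen, and M. Smid, "A note on the unsolvability of the weighted region shortest path problem," *Comput. Geom.*, vol. 47, 2014.

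[12] R. T. Wang and L.-H. Lim, "No closed-form formula for Stiefel geodesics," arXiv:2610.37568.

[13] A. Khovanskii, *Topological Galois Theory*. Springer, 2014.

[14] J.-P. Serre, *Topics in Galois Theory*. Jones and Bartlett, 1992.
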